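# A short proof of the characterizations of Q-superlinear convergence for primal-dual interior point quasi-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Yamashita (1997) characterized the Q-superlinear convergence of primal-dual interior point quasi-Newton methods, both in all the variables $(x,y,z)$ and in the pair $(x,z)$. We derive both characterizations from one linear equation for the error. The setting is a regular, strictly complementary K-K-T point satisfying the second order sufficiency condition, with any of their three step size rules. We assume that the variables in question converge and that the fraction-to-the-boundary parameter tends to one. The proof is self-contained, and needs neither a linear rate nor a bound on the quasi-Newton matrices or their inverses. Their theorem for $(x,y,z)$ follows as stated. For $(x,z)$, we prove that the rate is Q-superlinear if and only if their projected Hessian condition holds and the barrier parameter is of smaller order than the error in $(x,z)$. The latter requirement is used in their proof but is missing from their statement, and an example shows that the statement is false without it.

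## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ x\ge 0,\ x\in R^n, \tag{1.1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. The question is when a convergent primal-dual interior point quasi-Newton iteration for (1.1) converges Q-superlinearly.

For systems of equations, the corresponding question was answered by Dennis and Moré [3]; see [2] for an inexact version for generalized equations. Boggs, Tolle and Wang [1] treated the primal iterates in equality constrained optimization, and Stoer and Tapia [8] gave a short derivation of their result. For perturbed SQP methods, the primal rate was studied through error bounds by Fernández, Izmailov and Solodov [4], and recently by Wu, Wang and Hu [9]. Interior point methods have two further features, a barrier parameter and damped steps. Characterizations for them are due to Martinez, Parada and Tapia [7], Yamashita and Yabe [11], and Yabe and Yamashita [10]. The results of [10] are the subject of this paper.

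Write $w=(x,y,z)$ and $L(w)=f(x)-y^tg(x)-z^tx$, and let $A(x)$ be the Jacobian matrix of $g$. Put $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $\mathbf 1=(1,\dots,1)^t$. A Karush-Kuhn-Tucker (K-K-T) point $w^*$ is a solution of

$$r_0(w)\equiv\begin{pmatrix}\nabla f(x)-A(x)^ty-z\\ g(x)\\ XZ\mathbf 1\end{pmatrix}=0,\qquad x\ge0,\quad z\ge 0. \tag{1.2}$$

The method of [10, 11] is the following.

**Algorithm I** Start with $x_0>0$ and $z_0>0$. For $k=0,1,2,\dots$:

*Step 1.* Select $\mu_k\ge0$, $\gamma_k\in(0,1)$ and a matrix $G_k\in R^{n\times n}$.

*Step 2.* Find $\Delta w_k=(\Delta x_k,\Delta y_k,\Delta z_k)$ such that

$$J_k\Delta w_k=-r_0(w_k)+\begin{pmatrix}0\\0\\ \mu_k\mathbf 1\end{pmatrix},\qquad J_k=\begin{pmatrix}G_k&-A(x_k)^t&-I\\ A(x_k)&O&O\\ Z_k&O&X_k\end{pmatrix}. \tag{1.3}$$

*Step 3.* Set $w_{k+1}=w_k+\Lambda_k\Delta w_k$. Here $\Lambda_k=\mathrm{diag}(\alpha_{xk}I,\alpha_{yk}I,\alpha_{zk}I)$ is given by one of the rules of Section 3, with fraction-to-the-boundary parameter $\gamma_k$. □

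In [10] the parameters satisfy

$$\mu_k=O(\|r_0(w_k)\|^{1+\tau_1}),\qquad 1-\gamma_k=O(\|r_0(w_k)\|^{\tau_2}),\qquad \tau_1,\tau_2>0. \tag{1.4}$$

Let $\tilde w=(x,z)$. The main theorem of that paper [10, Theorem 7] assumes (1.4), the standard conditions on $w^*$, nonsingularity of the linear systems, $y_k\to y^*$, and linear convergence of $\tilde w_k$ to $\tilde w^*$. It asserts that $\{\tilde w_k\}$ converges Q-superlinearly if and only if

$$B(x_k)\big(G_k-\nabla_x^2L(w^*)\big)(x_{k+1}-x_k)=o(\|\tilde w_{k+1}-\tilde w_k\|), \tag{1.5}$$

where the rows of $B(x)$ form a basis of the null space of $A(x)$.

We keep the standard conditions on $w^*$, and assume of the iteration only that $\tilde w_k\to\tilde w^*$ and $\gamma_k\to1$. Theorem 2 shows that the convergence is then Q-superlinear if and only if (1.5) holds together with

$$\mu_k=o(\|\tilde w_k-\tilde w^*\|). \tag{1.6}$$

Condition (1.6) does not appear in [10, Theorem 7]. The proof given there applies a general theorem to a reduced system in $(x,z)$. It therefore needs the bound on $\mu_k$ in (1.4) for the residual of that system, and this implies (1.6). Read in this way, the theorem is contained in Theorem 2. Read literally, with the full residual in (1.4), its necessity part is contained in Theorem 2 and its sufficiency part is false (Example 1).

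The argument of [10] takes a differentiable null space basis from Goodman [6], builds the reduced nonlinear system and differentiates it. It then invokes a Dennis-Moré theorem for damped steps, whose proof uses $J_k^{-1}$ and linear convergence. The step sizes are controlled through the Banach perturbation lemma and a lemma of [11], for $G_k$ close to the Hessian. We replace all this by two observations.

1. Once $G_k-\nabla_x^2L(w^*)$ is moved to the right-hand side, (1.3) is itself a linear equation for the new error, with a remainder independent of $y_k$. One multiplication by $B(x_k)$ then removes $y$.
2. The last block row of (1.3) alone forces the step sizes of a convergent iteration to tend to one when $\gamma_k\to1$, whatever the matrices $G_k$ are.

Thus we need no auxiliary nonlinear system, no estimate of $J_k^{-1}$, and no error bound of the kind used in [4, 9].

Several ingredients are known. The comparison of step and error in Lemma 1 is that of Dennis and Moré [3]. Eliminating multipliers by projection is the idea behind [1, 8], and Lemma 2 is classical [5]. The use of relative steps and strict complementarity in Lemma 3 follows an idea from linear programming; see Zhang, Tapia and Dennis [12]. For the contents of [7] we rely on the account in [10]. Everything that we use is proved below.

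Section 2 treats general systems of equations. Section 3 deals with the step sizes and the rate in $(x,y,z)$. Section 4 proves the main theorem, using only Lemmas 1, 2 and 3. The Appendix contains the counterexamples.

Norms are Euclidean, and the prefix "Q-" is dropped from now on. We write $a_k=o(t_k)$ if $\|a_k\|\le\varepsilon_kt_k$ for large $k$, with $\varepsilon_k\to0$. When $t_k>0$, this is the limit of quotients used in [10].

## 2. General characterization for modified quasi-Newton methods

Every statement about rates in this paper comes from the following lemma.

**Lemma 1** *Let $e_{k+1}=e_k+s_k$ and $s_k=\Lambda_k\Delta_k$, where $\Lambda_k\to I$, and put $\sigma_k=\|e_k\|+\|s_k\|$. Suppose that*

$$M_k(e_k+\Delta_k)=b_k+o(\sigma_k), \tag{2.1}$$

*where $M_k$ tends to a nonsingular matrix. Then the following four conditions are equivalent:*

$$e_{k+1}=o(\|e_k\|),\qquad b_k=o(\|e_k\|),\qquad b_k=o(\|s_k\|),\qquad b_k=o(\sigma_k).$$

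*Proof.* Since $\Delta_k=s_k+o(\|s_k\|)$, we have $M_ke_{k+1}=b_k+o(\sigma_k)$. Hence the relations $e_{k+1}=o(\sigma_k)$ and $b_k=o(\sigma_k)$ are equivalent. Each of the four conditions implies one of these relations, and so both.

Conversely, suppose that both hold. The triangle inequality gives

$$\sigma_k\le2\min\{\|e_k\|,\|s_k\|\}+\|e_{k+1}\|.$$

Thus $\sigma_k\le3\min\{\|e_k\|,\|s_k\|\}$ for large $k$, and all four conditions follow. □

In the rest of this section, $r_0=(r_1,r_2)$ is any square system in the variables $w=(u,v)$, with $r_1$ and $u$ of equal dimension. A modified quasi-Newton method in the sense of [10] is an iteration

$$J_k\Delta w_k=-r_0(w_k)+h_k,\qquad w_{k+1}=w_k+\Lambda_k\Delta w_k,\qquad J_k=\begin{pmatrix}G_k&\nabla_vr_1(w_k)\\ \nabla_ur_2(w_k)&\nabla_vr_2(w_k)\end{pmatrix}, \tag{2.2}$$

where $\Lambda_k$ is a diagonal matrix of step sizes. For a zero $w^*$ of $r_0$, put

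$$e_k=w_k-w^*,\qquad s_k=w_{k+1}-w_k,\qquad H=\nabla_ur_1(w^*),\qquad K=\nabla r_0(w^*).$$

**Theorem 1** *Let $r_0$ be continuously differentiable near $w^*$, with $K$ nonsingular. Let (2.2) hold with $w_k\to w^*$, $\Lambda_k\to I$ and $h_k=o(\|e_k\|)$. Assume one of the following:*

*(i) at each iteration, all components of $u$ have the same step size;*

*(ii) $\{G_k\}$ is bounded;*

*(iii) $J_k$ is nonsingular and $J_k(\Lambda_k-I)J_k^{-1}\to O$.*

*Then the following conditions are equivalent.*

*(a) $(G_k-H)(u_{k+1}-u_k)=o(\|s_k\|)$.*

*(b) $(J_k-K)s_k=o(\|s_k\|)$.*

*(c) $r_0(w_{k+1})=o(\|s_k\|)$.*

*(d) $\{w_k\}$ converges superlinearly to $w^*$.*

*Proof.* Let $K_k$ be $J_k$ with $G_k$ replaced by $H$. Then $K_k\to K$, which proves (a) ⇔ (b). Since $Ke_{k+1}=r_0(w_{k+1})+o(\sigma_k)$, Lemma 1 with $\Delta_k=s_k$ and unit step sizes proves (c) ⇔ (d).

Next, $r_0(w_k)=K_ke_k+o(\|e_k\|)$, so (2.2) reads

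$$K_k(e_k+\Delta w_k)=-\begin{pmatrix}(G_k-H)\Delta u_k\\0\end{pmatrix}+o(\sigma_k). \tag{2.3}$$

By Lemma 1, (d) is equivalent to $(G_k-H)\Delta u_k=o(\|s_k\|)$. In case (i) this is (a), because $u_{k+1}-u_k=\alpha_k\Delta u_k$ with scalars $\alpha_k\to1$.

In the other two cases, $J_k(s_k-\Delta w_k)=o(\sigma_k)$. Indeed, in case (ii) the matrices $J_k$ are bounded, and in case (iii) this vector equals $J_k(\Lambda_k-I)J_k^{-1}(h_k-r_0(w_k))$. Hence $(J_k-K_k)(s_k-\Delta w_k)=o(\sigma_k)$. We may therefore replace $\Delta u_k$ by $u_{k+1}-u_k$ in (2.3), and Lemma 1 gives (a) ⇔ (d). □

Theorem 1 corresponds to [10, Theorem 3], whose hypotheses imply all of ours except the alternative (i)-(iii). The proof of that theorem uses (iii) tacitly, in passing from its equation (2.20) to (2.21). Example 2 shows that some such assumption is necessary. Algorithm I always satisfies (i) with $u=x$.

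## 3. Step sizes and convergence rate of primal-dual interior point methods

We return to Algorithm I. Let $\beta_{xk}$ be the largest $\alpha\le1$ such that $x_k+\alpha\Delta x_k\ge(1-\gamma_k)x_k$, and define $\beta_{zk}$ in the same way from $z_k$ and $\Delta z_k$. The rules of [10, 11] can be written as follows.

**Step size rule A** $\alpha_{xk}=\alpha_{zk}=\min\{\beta_{xk},\beta_{zk}\}$.

**Step size rule B** $\alpha_{xk}=\beta_{xk}$ and $\alpha_{zk}=\beta_{zk}$.

**Step size rule C** Here $\mu_k>0$ and $\alpha_{xk}=\beta_{xk}$, and $\alpha_{zk}$ is the largest $\alpha\le1$ such that, for all $i$,

$$\min\left\{\frac{\mu_k}{M_{Lk}(x_{k+1})_i},(z_k)_i\right\}\le(z_k+\alpha\Delta z_k)_i\le\max\left\{\frac{M_{Uk}\mu_k}{(x_{k+1})_i},(z_k)_i\right\}. \tag{3.1}$$

The numbers $M_{Lk}$ and $M_{Uk}$ satisfy

$$M_{Lk}>\max\left\{1,\frac{2\mu_k}{(1-\gamma_k)\min_i(x_k)_i(z_k)_i}\right\},\qquad M_{Uk}>\max\left\{3,\frac{3\max_i(x_k)_i(z_k)_i}{\mu_k}\right\}. \tag{3.2}$$

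In each rule, $\alpha_{yk}\in\{1,\alpha_{xk},\alpha_{zk}\}$. All step sizes lie in $[0,1]$, and $x_k$ and $z_k$ stay positive. The resulting methods are called Algorithms A, B and C.

The standard conditions on the K-K-T point $w^*$ are listed next. We write $\mathcal A=\{i\mid x_i^*=0\}$ and $H=\nabla_x^2L(w^*)$.

**(A1)** $f$ and $g$ are twice continuously differentiable near $x^*$.

**(A2)** The rows of $A(x^*)$ and the coordinate vectors with indices in $\mathcal A$ are linearly independent.

**(A3)** $z_i^*>0$ for $i\in\mathcal A$.

**(A4)** $\xi^tH\xi>0$ for every $\xi\ne0$ with $A(x^*)\xi=0$ and $\xi_i=0$ for $i\in\mathcal A$.

These are the assumptions of [10], without Lipschitz continuity of the second derivatives.

**Lemma 2** *Under (A1)-(A4), the matrix $K=\nabla r_0(w^*)$ is nonsingular.*

*Proof.* Let $K(\xi,\eta,\zeta)=0$, that is,

$$H\xi=A(x^*)^t\eta+\zeta,\qquad A(x^*)\xi=0,\qquad Z^*\xi+X^*\zeta=0.$$

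The last equation and (A3) give $\xi_i=0$ for $i\in\mathcal A$ and $\zeta_i=0$ for $i\notin\mathcal A$. Hence $\xi^tH\xi=\xi^t\zeta=0$, and (A4) gives $\xi=0$. Then (A2) gives $\eta=0$ and $\zeta=0$. □

**Lemma 3** *Let (A3) hold, and let $\{w_k\}$ be generated by Algorithm A, B or C. If $(x_k,z_k)\to(x^*,z^*)$ and $\gamma_k\to1$, then $\Lambda_k\to I$.*

*Proof.* Let $\varepsilon_k$ be the maximum of $|(\tilde w_{k+1})_j/(\tilde w_k)_j-1|$ over those components $j$ of $\tilde w=(x,z)$ whose limit is positive. Then $\varepsilon_k\to0$. Fix $k$ with $\varepsilon_k\le1/2$, and drop the subscript $k$. It suffices to prove that

$$\alpha\equiv\min\{\alpha_x,\alpha_z\}\ge\gamma-\varepsilon,$$

and we may assume $\alpha<1$. For an index $i$, put

$$p=\frac{\Delta x_i}{x_i},\quad q=\frac{\Delta z_i}{z_i},\quad t=\frac{\mu}{x_iz_i},\quad T=\max\{1,t\},\quad a=1+\alpha_xp,\quad b=1+\alpha_zq.$$

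The last block row of (1.3) says that $p+q=t-1$. By (A3), one of the positive numbers $a,b$ is within $\varepsilon$ of $1$. So one of $\alpha p,\alpha q$ has modulus at most $\varepsilon$, while their sum lies in $[-\alpha,T-1]$. Therefore

$$\alpha p,\ \alpha q\in[-\alpha-\varepsilon,\ T-1+\varepsilon]. \tag{3.3}$$

It remains to find an $i$ with $\alpha p\le-\gamma$ or $\alpha q\le-\gamma$. If $\alpha$ equals $\beta_x$ or $\beta_z$, such an $i$ exists by definition. This settles rules A and B.

Otherwise rule C is in use and $\alpha=\alpha_z$. By maximality, there is an $i$ for which either the lower bound in (3.1) is attained, or $q>0$ and the upper bound is attained.

In the first case, (3.2) gives $ab\le t/M_L<(1-\gamma)/2$. Since $a\ge1-\gamma$, we get $b<1/2$. So it is $a$ that lies within $\varepsilon$ of $1$, and $a\ge1/2$. Hence $b<1-\gamma$, which means $\alpha q<-\gamma$.

In the second case, (3.2) gives $ab\ge M_Ut>3T$. But $p<t-1$ gives $a\le T$, and (3.3) gives $b\le T+\varepsilon$. One of $a,b$ is at most $1+\varepsilon$, so $ab\le(1+\varepsilon)(T+\varepsilon)\le9T/4$. Thus this case cannot occur. □

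**Corollary 1** *Let (A1)-(A4) hold, and let $\{w_k\}$ be generated by Algorithm A, B or C. Suppose that $w_k\to w^*$, $\gamma_k\to1$ and $\mu_k=o(\|w_k-w^*\|)$. Then conditions (a)-(d) of Theorem 1, with $u=x$ and $v=(y,z)$, are equivalent.*

*Proof.* By Lemmas 2 and 3, case (i) of Theorem 1 applies with $h_k=(0,0,\mu_k\mathbf 1)$. □

When $w_k\to w^*$, the choice (1.4) satisfies both conditions on the parameters, because $r_0(w_k)=O(\|w_k-w^*\|)$. So Corollary 1 contains [10, Corollary 3] as it is stated there.

## 4. Superlinear convergence of the pair $(x,z)$

For $x$ near $x^*$, let $B(x)\in R^{(n-m)\times n}$ satisfy $B(x)A(x)^t=O$. We require only that $B$ be continuous at $x^*$ and that $B(x^*)$ have full rank. An explicit choice appears in the proof of Corollary 2. Put

$$\tilde e_k=\tilde w_k-\tilde w^*,\qquad \tilde s_k=\tilde w_{k+1}-\tilde w_k,\qquad B_k=B(x_k).$$

**Theorem 2** *Let (A1)-(A4) hold, and let $\{w_k\}$ be generated by Algorithm A, B or C. Suppose that $(x_k,z_k)\to(x^*,z^*)$ and $\gamma_k\to1$. Consider the following conditions.*

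*(a) $\{(x_k,z_k)\}$ converges superlinearly to $(x^*,z^*)$.*

*(b) $(B_kG_k-B(x^*)H)(x_{k+1}-x_k)=o(\|\tilde s_k\|)$.*

*(c) $B_k(G_k-H)(x_{k+1}-x_k)=o(\|\tilde s_k\|)$.*

*Then (b) and (c) are equivalent, and (a) holds if and only if (c) holds and $\mu_k=o(\|\tilde e_k\|)$. In particular, all three conditions are equivalent when $\mu_k=o(\|\tilde e_k\|)$.*

*Proof.* The vectors in (b) and (c) differ by $(B_k-B(x^*))H(x_{k+1}-x_k)=o(\|\tilde s_k\|)$. Hence (b) ⇔ (c).

Let $K_k$ be $J_k$ with $G_k$ replaced by $H$. This matrix depends only on $(x_k,z_k)$, and it tends to $K$. The vector $r_0(w_k)-K_k(w_k-w^*)$ does not depend on $y_k$, because the two terms $A(x_k)^ty_k$ cancel. Evaluating it with $y^*$ in place of $y_k$, we see from the differentiability of $r_0$ at $w^*$ that it is $o(\|\tilde e_k\|)$. Thus (1.3) reads

$$K_k(w_k-w^*+\Delta w_k)=\begin{pmatrix}-(G_k-H)\Delta x_k\\0\\ \mu_k\mathbf 1\end{pmatrix}+o(\|\tilde e_k\|). \tag{4.1}$$

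Multiply the first block row by $B_k$. This annihilates the block column belonging to $y$, and leaves

$$\underbrace{\begin{pmatrix}B_kH&-B_k\\ A(x_k)&O\\ Z_k&X_k\end{pmatrix}}_{M_k}(\tilde e_k+\Delta\tilde w_k)=\underbrace{\begin{pmatrix}-B_k(G_k-H)\Delta x_k\\0\\ \mu_k\mathbf 1\end{pmatrix}}_{b_k}+o(\|\tilde e_k\|). \tag{4.2}$$

The limit of the square matrices $M_k$ is nonsingular. Indeed, let $(\xi,\zeta)$ be in its null space. Then $H\xi-\zeta$ lies in the null space of $B(x^*)$, which by (A2) is the range of $A(x^*)^t$. So $K(\xi,\eta,\zeta)=0$ for some $\eta$, and Lemma 2 gives $\xi=\zeta=0$.

The step sizes tend to one by Lemma 3, so Lemma 1 applies to (4.2). Since $x_{k+1}-x_k=\alpha_{xk}\Delta x_k$, condition (c) says that the first block of $b_k$ is $o(\|\tilde s_k\|)$.

If (a) holds, then $b_k$ is both $o(\|\tilde s_k\|)$ and $o(\|\tilde e_k\|)$, which gives (c) and $\mu_k=o(\|\tilde e_k\|)$. Conversely, these two conditions give $b_k=o(\|\tilde e_k\|+\|\tilde s_k\|)$, and hence (a). □

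The hypotheses of [10, Theorem 7] imply those of Theorem 2. Under them, therefore, (a) ⇒ (b) ⇔ (c), and a sequence satisfying (c) satisfies (a) exactly when (1.6) holds. The reduced residual used in the proof in [10] is, for $\mu=0$,

$$\tilde r_0(x,z)=\begin{pmatrix}B(x)(\nabla f(x)-z)\\ g(x)\\ XZ\mathbf 1\end{pmatrix}=\mathrm{diag}(B(x),I,I)\,r_0(x,y^*,z).$$

The second expression shows that $\tilde r_0(x_k,z_k)=O(\|\tilde e_k\|)$. Consequently (1.6) holds, and (a), (b), (c) are equivalent, in each of the following cases:

- $\mu_k=O(\|\tilde r_0(x_k,z_k)\|^{1+\tau_1})$, which is the hypothesis needed by the proof in [10];
- $\mu_k=o(x_k^tz_k)$;
- (1.4) holds and $y_k-y^*=O(\|\tilde e_k\|)$.

Finally, let $P(x)=I-A(x)^t(A(x)A(x)^t)^{-1}A(x)$ be the orthogonal projection onto the null space of $A(x)$.

**Corollary 2** *Under the assumptions of Theorem 2, $\{(x_k,z_k)\}$ converges superlinearly if and only if $\mu_k=o(\|\tilde e_k\|)$ and*

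$$P(x_k)(G_k-H)(x_{k+1}-x_k)=o(\|\tilde s_k\|).$$

*Proof.* Let the rows of $B_*$ be an orthonormal basis of the null space of $A(x^*)$, and apply Theorem 2 with $B(x)=B_*P(x)$. For every vector $d$, we have $\|B_kd\|=\|P(x^*)P(x_k)d\|$. This differs from $\|P(x_k)d\|$ by at most $\|P(x^*)-P(x_k)\|\,\|P(x_k)d\|$. Since $P(x_k)\to P(x^*)$, the displayed condition is equivalent to (c). □

This is the corrected form of [10, Corollary 4], which Yabe and Yamashita relate to the main result of [7].

## Appendix: Two counterexamples

The examples are not used in the proofs. They show that the two conditions added to the statements of [10] cannot be dropped.

**Example 1** (Condition (1.4) cannot replace (1.6).) Let $n=2$, $m=1$, $f(x)=(x)_1$ and $g(x)=(x)_2-1$. The K-K-T point is $x^*=(0,1)$, $y^*=0$, $z^*=(1,0)$. Assumptions (A1)-(A4) hold, the last one vacuously. Here $H=O$, and we take $B(x)=(1\ \ 0)$.

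Put $t_{-1}=1/2$, and let $t_{k+1}=t_k^2$ for odd $k$ and $t_{k+1}=t_k/2$ for even $k$. Then $t_k\le t_{k-1}/2$ and $t_{k+1}\le t_{k-1}^2$ for $k\ge0$. Fix any $\delta>0$, and set

$$G_k=\begin{pmatrix}0&\delta\\ \delta&0\end{pmatrix},\qquad \mu_k=1-\gamma_k=t_{k+1},$$

$$x_k=(t_k,1),\qquad y_k=\delta(t_k-t_{k-1})-t_k,\qquad z_k=(1,t_k).$$

Then $r_0(w_k)=(0,\ \delta(t_{k-1}-t_k),\ 0,\ t_k,\ t_k)$. The system (1.3) has the unique solution

$$\Delta x_k=(t_{k+1}-t_k,\ 0),\qquad \Delta y_k=y_{k+1}-y_k,\qquad \Delta z_k=(0,\ t_{k+1}-t_k).$$

All three rules accept the unit step, because $t_{k+1}\ge(1-\gamma_k)t_k$ and $(x_{k+1})_i(z_{k+1})_i=\mu_k$ for $i=1,2$. So $\{w_k\}$ is generated by each of Algorithms A, B and C.

Since $\|r_0(w_k)\|\ge\delta t_{k-1}/2$, we have

$$\mu_k=1-\gamma_k\le4\delta^{-2}\|r_0(w_k)\|^2,$$

and (1.4) holds. Also $y_k\to y^*$, and $\|\tilde e_k\|=\sqrt2\,t_k$ tends to zero linearly. The matrix assumed nonsingular in [10, Theorem 7] is $M_k$ with $G_k$ in place of $H$. Its null vectors $(\xi,\zeta)$ satisfy

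$$\xi_2=0,\qquad \zeta_1=\delta\xi_2,\qquad \xi_1=-t_k\zeta_1,\qquad \zeta_2=-t_k\xi_2,$$

so they vanish.

Thus every hypothesis of that theorem holds, and the vectors in (b) and (c) are zero. Yet $\|\tilde e_{k+1}\|/\|\tilde e_k\|=1/2$ for every even $k$, so (a) fails.

The cause is that the error in $y$ lags one iteration behind, which lets (1.4) admit too large a barrier parameter. Wu, Wang and Hu [9] found a related effect in stabilized SQP, where the stabilization parameter is tied to the full residual.

**Example 2** (Theorem 1 fails if none of (i)-(iii) is assumed.) Let $r_0(w)=w$, with $u\in R^2$ and $v\in R$, so that $H=I$. Put $t_0=1/2$ and $t_{k+1}=t_k^2$, and set

$$u_k=t_k(1,(-1)^k),\qquad v_k=0,\qquad h_k=0,\qquad \Lambda_k=\mathrm{diag}(1-t_k,\,1+t_k,\,1).$$

The vectors $u_k$ and $u_{k+1}$ are orthogonal. Define $G_k$ by $G_ku_k=u_k$ and $G_ku_{k+1}=(1+1/t_k)u_{k+1}$. Then (2.2) holds with $\Delta w_k=-w_k$, and $\|\Lambda_k-I\|\le\|r_0(w_k)\|$. The sequence converges superlinearly, and all hypotheses of [10, Theorem 3] hold. However,

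$$\|(G_k-H)(u_{k+1}-u_k)\|=\|u_k\|=(1+o(1))\|s_k\|,$$

so condition (a) fails.
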